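# The limits of learning to target when outcomes are correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the value of a known interference network for adaptive targeting when the outcomes of different individuals may be dependent. For linear spillovers and independent noise, Wang, Bastani, Bastani and Ren (2026) obtain the near-optimal regret $\tilde O(\sqrt T\sum_j\sqrt{\rho_j})$, where $\rho_j$ is the number of people that individual $j$ influences. We prove that no algorithm extends this guarantee to dependent noise, and we find the rate that replaces it. For every support $S$ with at most $s$ entries per row and every $T\ge s^2$, the minimax regret lies between $\kappa(S)\sqrt T/4$ and $8\kappa(S)\sqrt T$. Here $\kappa(S)$ is the largest entry sum of a matrix that vanishes off $S$ and has factorization norm at most one. A truncated version of $\kappa$ covers all shorter horizons. The same quantity gives the long-horizon minimax regret, up to constants, when the noise is independent but the treatment effects drift adversarially. Degrees do not determine the answer. In a population of $d$ individuals of degree $s$, the regret has order $ds\sqrt T$ on complete clusters and ring lattices, and order $d\sqrt{sT}$ on random networks and on networks without short cycles.

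## 1 Introduction

Consider a platform that sends a promotion to some of its users every week and wants to learn, while the campaign runs, whom to contact. A contacted user may pass the offer on to friends, so the value of contacting her is the total change in the outcomes of everyone she influences. Wang et al. (2026) model this as a bandit problem with linear spillovers. When the network is known, they show that the optimal regret over $T$ rounds is $\sqrt T\sum_j\sqrt{\rho_j}$ up to logarithmic factors, where $\rho_j$ counts the individuals influenced by $j$.

The square root comes from adding $\rho_j$ independent noise terms. On a social network, independence is hard to defend. Friends share weather, news and local prices, and the channels that transmit a treatment also transmit other shocks. If the $\rho_j$ terms move together, their sum has size $\rho_j$. On the other hand, people whom $j$ does *not* influence now carry information about the noise and can serve as controls. It is not clear which of these two effects prevails.

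In this paper, we answer this question for every network. We also determine the cost of dropping a second assumption, that the treatment effects stay constant over time.

### 1.1 Our contributions

Let $S\in\{0,1\}^{d\times d}$ record who can influence whom, with at most $s$ ones per row. Our results are expressed through

$$
\kappa(S)=\max\Big\{\sum_{i,j}\langle u_i,v_j\rangle:\ \|u_i\|_2\le1,\ \|v_j\|_2\le 1,\ \langle u_i,v_j\rangle=0\text{ whenever }S_{ij}=0\Big\},\tag{1}
$$

where the vectors lie in a Euclidean space of any dimension. This is a semidefinite program.

1. *A lower bound for every network.* For each $S$ and $T\ge s^2$, there is a Gaussian noise law with standard marginals under which every policy has worst-case regret at least $\kappa(S)\sqrt T/4$ (Theorem 1). As a consequence, the rate $\sqrt T\sum_j\rho_j$ that Wang et al. obtain from column sizes alone is optimal under dependent noise, up to logarithms, for every profile of column sizes (Corollary 1).

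2. *A matching algorithm.* A policy built from the dual of (1) has regret at most $8\kappa(S)\sqrt T$ (Theorem 2). It needs only bounded variances and no knowledge of the correlations. After a truncation of (1), the two bounds match at every horizon.

3. *Drifting effects.* If the effects change arbitrarily over time, the minimax regret against the best fixed allocation again has order $\kappa(S)\sqrt T$, even with independent noise (Theorems 3 and 4). The required horizon depends only on the maximum degree.

4. *Examples.* Dependence costs a factor of order $\sqrt s$ on complete clusters. It costs only a constant factor on undirected networks in which two people share a bounded number of neighbors. The same holds, on average, for *any* undirected network after a fixed fraction of its links is deleted at random (Theorem 5).

| Model | Information | Upper bound | Lower bound | Horizon |
|---|---|---|---|---|
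| Independent noise (Wang et al.) | Support | $\tilde O(\sqrt T\sum_j\sqrt{\rho_j})$ | $\Omega(\sqrt T\sum_j\sqrt{\rho_j})$ | $T\ge ds$ |
| Dependent noise | Support | $8\kappa_T(S)\sqrt T$ | $\kappa_T(S)\sqrt T/4$ | all $T$ |
| Dependent subgaussian noise | Column sizes | $\tilde O(\sqrt T\sum_j\rho_j)$ (Wang et al.) | $\tilde\Omega(\sqrt T\sum_j\rho_j)$ | $T\ge s^2$ |
| Drifting effects | Support | $O(\kappa(S)\sqrt T)$ | $\Omega(\kappa(S)\sqrt T)$ | $T\ge\max(s,\bar\rho)^4$ |

*Table 1. Regret bounds. Here $\bar\rho=\max_j\rho_j$, and the truncation $\kappa_T$ equals $\kappa$ when $T\ge s^2$.*

**Prior work on online learning under network interference.** The closest work is Wang et al. (2026). To our knowledge, the best bounds previously available for dependent noise are the two that carry over from that paper, $\Omega(\sqrt T\sum_j\sqrt{\rho_j})$ and $\tilde O(\sqrt T\sum_j\rho_j)$. We show that each is loose by a polynomial factor on some networks.

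Agarwal et al. (2024) and Jamshidi et al. (2025) allow arbitrary reward functions on neighborhoods, at a cost exponential in the degree. Gleich et al. (2026) prove a Bayesian regret bound for additive spillovers that does not depend on the topology. Jia et al. (2024) allow adversarial rewards under spatial interference, but compete only with allocations that treat everyone alike. For drifting linear effects, the hypercube algorithm of Bubeck et al. (2012), run on the total reward, gives $O(d^2\sqrt T)$, whereas $\kappa(S)\le ds$.

### 1.2 Notations

We write $M_{i\cdot}$ and $M_{\cdot j}$ for rows and columns, $\|M\|$ for the spectral norm, and $\mathbf 1$ for the all-ones vector. The factorization norm $\gamma_2$ has as its unit ball the matrices $V_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|_2,\|v_j\|_2\le1$. Its dual norm is $\gamma_2^*(W)=\max\{\sum_{i,j}W_{ij}V_{ij}:\gamma_2(V)\le1\}$.

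For a support $S\neq0$, let $S_i=\{j:S_{ij}=1\}$ and $C_j=\{i:S_{ij}=1\}$, with sizes $s_i$ and $\rho_j$. We set $\operatorname{sign}(0)=1$ and $0/0=0$. A maximum over the empty set is zero.

## 2 Problem formulation

In round $t\in[T]=\{1,\dots,T\}$, the experimenter picks $a_t\in\{\pm1\}^d$ and observes

$$
Y_t=X^*a_t+\epsilon_t\in\mathbb R^d .
$$

A policy $\pi$ may use $S$, $T$, past observations and its own randomness. With $\theta=(X^*)^\top\mathbf 1$, its regret is

$$
\mathsf{regret}_{X^*}(\pi)=\max_{a\in\{\pm1\}^d}\sum_{t=1}^T\theta^\top(a-a_t).
$$

**Assumption 1 (Boundedness).** The matrix $X^*$ lies in the set $\mathbb M(S)$ of matrices that vanish off $S$ and whose rows have $\ell_1$ norm at most one.

**Assumption 2 (Row sparsity).** We have $s_i\le s$ for all $i$.

**Assumption 3 (Dependent noise).** The vectors $\epsilon_t$ are independent across rounds and have mean zero. Their covariances satisfy $\operatorname{Cov}(\epsilon_t)\preceq\Sigma$ for an unknown matrix $\Sigma$ with $\Sigma_{ii}\le1$.

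The first two assumptions come from Wang et al. (2026), and we use the second only in conditions on the horizon. The third includes their independent 1-subgaussian noise. It also includes any i.i.d. sequence of centered vectors whose coordinates have variance at most one.

We write $\mathsf R_T(S)$ for the minimax expected regret, with the worst case taken over Assumptions 1 and 3.

### 2.1 Additional related work

**Correlated rewards in bandits.** Combinatorial semi-bandits have different rates for independent and for arbitrarily correlated items (Kveton et al., 2015; Combes et al., 2015; Degenne and Perchet, 2016). Cohen et al. (2017) use a shared shock to prove adversarial lower bounds. In our problem the worst correlation depends on the network, and a single shared shock can be harmless.

**Causal inference under interference.** Li and Wager (2022) reduce the variance of a spillover estimator by balancing principal components of the graph. Our weights serve a similar purpose. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax estimation in network experiments, rather than cumulative regret.

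**Factorization norms.** Program (1) is a bipartite relative of the theta function of Lovász (1979). The semidefinite description of $\gamma_2^*$ is standard (Lee et al., 2008). Shaping Gaussian noise to hide every column of a matrix is the idea behind factorization mechanisms in differential privacy (Edmonds et al., 2020). Tomon (2025) determines the order of $\gamma_2$ for Boolean matrices without four-cycles. Theorem 5(a) concerns all real matrices supported on such a pattern.

## 3 Baseline: rates determined by column support sizes

Two results of Wang et al. (2026) survive dependence. Their lower bound applies because independent noise is a special case. Their algorithm NSE, which is given only the $\rho_j$, keeps its $\tilde O(\sqrt T\sum_j\rho_j)$ guarantee for subgaussian noise. Indeed, its analysis takes a union bound over the estimated entries of $X^*$, and each estimate involves the noise of only one row.

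Their sharper bound for known support does use independence across rows. We now show that no change of algorithm can remove this requirement.

### 3.1 The independent-noise rate is unattainable: regret lower bound

Define

$$
\kappa_T(S)=\max\big\{\mathbf 1^\top V\mathbf 1:\ \gamma_2(V)\le1,\ V/\sqrt T\in\mathbb M(S)\big\}.
$$

Since $\gamma_2(V)\le 1$ forces $|V_{ij}|\le1$, we have $\kappa_T(S)\le\kappa(S)$, with equality when $T\ge s^2$. Negating a row or a column preserves feasibility. A maximizer of either program therefore has nonnegative row and column sums.

Taking $u_i$ to be the standard basis and $v_j=S_{\cdot j}/\sqrt{\rho_j}$, and using $\kappa(S)=\kappa(S^\top)$, gives

$$
\max\Big\{\sum_j\sqrt{\rho_j},\ \sum_i\sqrt{s_i}\Big\}\le\kappa(S)\le\sum_j\rho_j.\tag{2}
$$

The program also has a statistical meaning. For fixed $u_i$, the best $v_j$ points along the component of $\sum_{i\in C_j}u_i$ orthogonal to $\{u_i:i\notin C_j\}$. Hence

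$$
\kappa(S)=\max_{\epsilon}\ \sum_j\operatorname{Var}\Big(\sum_{i\in C_j}\epsilon_i\ \Big|\ (\epsilon_i)_{i\notin C_j}\Big)^{1/2},
$$

where $\epsilon$ ranges over centered Gaussian vectors with variances at most one. Thus $\kappa$ measures the noise left in each neighborhood total after adjusting for everyone outside the neighborhood.

**Theorem 1.** *Fix $S$, $T\ge1$ and $r\in(0,1]$. There is a centered Gaussian law with unit variances and pairwise correlations in $[-r,r]$ with the following property. If the $\epsilon_t$ are i.i.d. from this law, then every policy $\pi$, even one that knows the law, satisfies*

$$
\sup_{X\in\mathbb M(S)}\mathbb E[\mathsf{regret}_X(\pi)]\ge\frac{\sqrt{rT}}4\,\kappa_T(S).
$$

The proof is in Appendix A.1. For $r<1$ the law is nondegenerate, so expected regret is continuous in $X$. The bound then also holds over matrices whose support is exactly $S$.

**Corollary 1.** *Let $T\ge s^2$ and $s\le d$.*

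*(a) For the circulant support $S_{ij}=1\{(j-i)\bmod d<s\}$, we have $\mathsf R_T(S)\ge ds\sqrt T/16$.*

*(b) For every nonzero $\rho\in\{0,\dots,d\}^d$ with $\sum_j\rho_j\le ds$, some support with row sparsity $s$ and column sizes $\rho$ satisfies*

$$
\mathsf R_T(S)\ge\frac{\sqrt T\sum_j\rho_j}{16\sqrt{1+\log_2\bar\rho}}.
$$

*Proof.* Suppose that every $C_j$ is an interval of the cycle $\mathbb Z_d$, and that the nonzero $\rho_j$ occupy $L$ of the ranges $[2^\ell,2^{\ell+1})$. For each occupied range let $h_\ell=\lceil2^{\ell-1}\rceil$, and let $w_i^\ell$ be the unit vector proportional to the indicator of $\{i,\dots,i+h_\ell-1\}$. Concatenate these vectors to form $u_i=L^{-1/2}(w_i^\ell)_\ell$.

If $\rho_j$ is in range $\ell$, then $2h_\ell-1\le\rho_j$. So $C_j$ contains all points within distance $h_\ell-1$ of some $c_j$. Let $v_j$ equal $w^\ell_{c_j}$ in block $\ell$ and zero elsewhere, and let $v_j=0$ if $\rho_j=0$. These vectors are feasible in (1), and column $j$ sums to $h_\ell/\sqrt L\ge\rho_j/(4\sqrt L)$. Thus $\kappa(S)\ge\sum_j\rho_j/(4\sqrt L)$.

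In (a), we have $L=1$. For (b), lay intervals of lengths $\rho_1,\dots,\rho_d$ end to end around the cycle, which covers each row at most $s$ times. In both cases, apply Theorem 1 with $r=1$. ∎

On the circulant, the rate under independent noise is $d\sqrt{sT}$. Theorem 1 gives $ds\sqrt{rT}/16$, so even weak correlations, of size $r\gg1/s$, change the order of the regret.

## 4 Our proposal: using unaffected individuals as controls

### 4.1 The weights

Suppose that a matrix $W$ equals one on $S$. Then $W_{\cdot j}^\top X^*_{\cdot j}=\theta_j$, whatever the other entries of $W$ are. We can therefore evaluate treatment $j$ through the weighted outcome $W_{\cdot j}^\top Y_t$, and choose the free entries to cancel noise. At short horizons it can also help to accept some bias, which we measure by

$$
\operatorname{bias}(W)=\sum_i\max_{j\in S_i}|1-W_{ij}|.
$$

**Lemma 1.** *For every $S$ and $T$,*

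$$
\kappa(S)=\min_{W=1\text{ on }S}\gamma_2^*(W),\qquad
\kappa_T(S)=\min_W\big\{\gamma_2^*(W)+\sqrt T\operatorname{bias}(W)\big\}.\tag{3}
$$

*For every $W$ there are nonnegative vectors $p,q$ with $\sum_ip_i=\sum_jq_j=\gamma_2^*(W)$ such that $W_{\cdot j}=0$ whenever $q_j=0$, and*

$$
\sum_j\frac{(W_{\cdot j}^\top y)^2}{q_j}\le\sum_ip_iy_i^2\qquad\text{for all }y\in\mathbb R^d.\tag{4}
$$

The proof is in Appendix B.1. The right side of (4) has no cross terms, so its expectation does not depend on the correlations of $y$. The triple $(W,p,q)$ comes from one semidefinite program, solved before the experiment starts.

The natural choice $W=S$ has $\gamma_2^*(S)=\sum_j\rho_j$. In the first program of (3), any improvement on this value therefore comes from weights on individuals whom a treatment does not affect.

### 4.2 Algorithm with constant effects

We run one sequential test per column, with a constant boundary as in Vogel (1960). Rounds come in pairs, and differencing within a pair removes the treatments that have already been settled.

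> **Algorithm 1: Weighted sequential elimination.**
>
> Take $W$ attaining $\kappa_T(S)$ in (3), with its vector $q$. Set $M_{0,j}=0$ for all $j$. For $n=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Let $U_{n-1}=\{j:|M_{n-1,j}|<q_j\sqrt T\}$.
> 2. Draw independent uniform signs $R_{n,j}$ for $j\in U_{n-1}$. Set $R_{n,j}=0$ for all other $j$.
> 3. For $j\in U_{n-1}$, play $R_{n,j}$ in round $2n-1$ and $-R_{n,j}$ in round $2n$. For all other $j$, play $\operatorname{sign}(M_{n-1,j})$ in both rounds.
> 4. Set $M_{n,j}=M_{n-1,j}+\tfrac12R_{n,j}W_{\cdot j}^\top(Y_{2n-1}-Y_{2n})$.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 1 has expected regret at most $8\kappa_T(S)\sqrt T$. Consequently, for every $S$ and every $T\ge1$,*

$$
\tfrac14\kappa_T(S)\sqrt T\le\mathsf R_T(S)\le8\kappa_T(S)\sqrt T.
$$

The proof is in Appendix A.2.

### 4.3 Regret lower bound with drifting effects

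Now let $Y_t=X_ta_t+\epsilon_t$, where $X_1,\dots,X_T\in\mathbb M(S)$ is an arbitrary sequence fixed in advance. The regret becomes

$$
\mathsf{regret}_{X_{1:T}}(\pi)=\max_{a\in\{\pm1\}^d}\sum_{t=1}^T\mathbf 1^\top X_t(a-a_t).
$$

**Theorem 3.** *Suppose that all $\epsilon_{t,i}$ are independent standard normal variables and that $T\ge(s\bar\rho)^2$. For every policy $\pi$,*

$$
\sup_{X_1,\dots,X_T\in\mathbb M(S)}\mathbb E[\mathsf{regret}_{X_{1:T}}(\pi)]\ge\frac{\kappa(S)\sqrt T}{300}.
$$

The proof, in Appendix A.3, produces correlated shocks from the effects themselves. Borrowing an idea from Shamir (2015), we place the shocks on treatments that are too valuable to switch off.

The difficulty is that effects must be bounded, and truncating $d$ Gaussian shocks would lose a logarithmic factor. We instead pass each shock $G$ through the sine function and multiply the remaining effects by $\cos G$. Since $\sin G+m\cos G\approx\sin(G+m)$, the learner sees approximately a function of a shifted Gaussian, as in Theorem 1.

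### 4.4 Algorithm with drifting effects

We replace each sequential test by an adversarial two-armed learner. Its potential is of the square-root type used by Audibert and Bubeck (2009), with a small logarithmic term in the spirit of Bubeck et al. (2018):

$$
\Phi(z)=\sqrt{1+z^2}-\beta\log\sqrt{1+z^2},\qquad\beta=1/\log(eT).
$$

> **Algorithm 2: Weighted randomized targeting.**
>
> Take $W$ attaining $\kappa(S)$ in (3), with its vector $q$, and let $\tilde q_j=q_j+1$. Always play $+1$ on columns with $\rho_j=0$. For every other column, set $z_{1,j}=0$ and, in round $t$:
>
> 1. Draw $a_{t,j}\in\{\pm1\}$ with mean $x_{t,j}=\Phi'(z_{t,j})$, independently across $j$.
> 2. Compute $y_{t,j}=W_{\cdot j}^\top Y_t/(\tilde q_j\sqrt T)$, and clip it to $[-\beta/2,\beta/2]$ to obtain $\bar y_{t,j}$.
> 3. Set $z_{t+1,j}=z_{t,j}+a_{t,j}\bar y_{t,j}/(1+a_{t,j}x_{t,j})$.

**Theorem 4.** *Under Assumption 3, for all $X_1,\dots,X_T\in\mathbb M(S)$, Algorithm 2 has expected regret at most*

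$$
125\,\kappa(S)\big(\sqrt T+\bar\rho\log^2(eT)\big).
$$

The proof is in Appendix A.4. Together with Theorem 3, this shows that the minimax regret under drift has order $\kappa(S)\sqrt T$ whenever $T\ge\max(s,\bar\rho)^4$. The order is the same whether the noise is independent or dependent.

## 5 Examples

Corollary 1(a) gives a network near the upper end of (2). We now describe networks near the lower end. Write $D(S)=\sum_i\sqrt{s_i}+\sum_j\sqrt{\rho_j}$, so that $\kappa(S)\ge D(S)/2$.

**Theorem 5.** *(a) Suppose that $|S_i\cap S_{i'}|\le c$ for all $i\ne i'$ and $|C_j\cap C_{j'}|\le c$ for all $j\ne j'$. Then $\kappa(S)\le\sqrt{1+c}\,D(S)$.*

*(b) Suppose that $S_{ii}=1$ for all $i$ and that the pairs $(S_{ij},S_{ji})$, $i<j$, are independent. For $i\ne j$, suppose that $\alpha_{ij}=\mathbb P(S_{ij}=1)<1$. Then*

$$
\mathbb E\kappa(S)\le d+6\sum_i\Big(\sum_{j\ne i}\frac{\alpha_{ij}}{1-\alpha_{ij}}\Big)^{1/2}+6\sum_j\Big(\sum_{i\ne j}\frac{\alpha_{ij}}{1-\alpha_{ij}}\Big)^{1/2}.
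$$

The proof is in Appendix A.5.

Part (a) applies with $c=2$ to any undirected graph of girth at least five, with direct effects included. If the graph is $(s-1)$-regular, its support has the same row and column sizes as the circulant. Yet for $T\ge s^2$ its minimax regret has order $d\sqrt{sT}$, compared with $ds\sqrt T$. On such graphs, Theorem 2 also improves the bound of Wang et al. in their own model, by removing the logarithmic factor and the condition $T\ge ds$.

In part (b), suppose that $\alpha$ is symmetric with entries at most $1-\eta$. Then

$$
\mathbb E\kappa(S)\le13\,\eta^{-1/2}\sum_j\sqrt{\mathbb E\rho_j}.\tag{5}
$$

Since $\mathbb E\rho_j^2\le2(\mathbb E\rho_j)^2$, Hölder's inequality gives $\sqrt{\mathbb E\rho_j}\le\sqrt2\,\mathbb E\sqrt{\rho_j}$. So deleting each link of any undirected network with a fixed probability $\eta$ restores the independent-noise rate on average. For clusters we can trace the whole transition.

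**Corollary 2.** *Split the population into complete clusters of size $s$. Delete each link between distinct members independently with probability $\eta\in[0,1/2]$. Then*

$$
\frac{ds}{3\sqrt{1+\eta s}}\le\mathbb E\kappa(S)\le\frac{19\,ds}{\sqrt{1+\eta s}}.
$$

*Proof.* For the upper bound, use (2) if $\eta s\le1$ and (5) otherwise.

For the lower bound, let $f_i$ be the standard basis vector that labels the cluster of $i$. Let $n_i\in\{0,1\}^d$ indicate the deleted links of $i$, and let $m_i$ be their number. With $e_j$ the standard basis of $\mathbb R^d$, put

$$
u_i=\frac{(f_i,-n_i)}{\sqrt{1+m_i}},\qquad v_j=\frac{(f_j,e_j)}{\sqrt2}.
$$

Then $\langle u_i,v_j\rangle=S_{ij}/\sqrt{2(1+m_i)}$, so $\kappa(S)\ge\sum_i(s-m_i)/\sqrt{2(1+m_i)}$. Each summand is convex and decreasing in $m_i$, and $\mathbb Em_i\le\eta s$. Jensen's inequality finishes the proof. ∎

## 6 Conclusion

The independent-noise guarantee for a known network extends to dependent noise, or to drifting effects, exactly as far as $\kappa(S)$ is comparable to $\sum_j\sqrt{\rho_j}$. For other networks, $\kappa(S)$ gives the unavoidable loss, and its dual supplies the weights that attain the optimal rate.

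**Known absent links.** Our algorithms use individuals outside $C_j$ as controls for treatment $j$. If the recorded network omits a true link, the corresponding weight introduces bias.

**Future directions.** We have not characterized the regret under drift at horizons shorter than those in Table 1. Our results also do not address the gaps that Wang et al. leave for unknown networks with independent noise. It would be useful to find the analogue of (1) under a budget on the number of treated individuals.

## A Proof of main theorems

Both lower bounds use Assouad's averaging over column signs, as do Wang et al. (2026). Let $\mathbb P_\sigma$ be the law of the history in an environment indexed by a sign vector $\sigma$. Let $\sigma^{(j)}$ be $\sigma$ with entry $j$ negated. Pairing $\sigma$ with $\sigma^{(j)}$ and applying Pinsker's inequality gives

$$
\operatorname*{avg}_\sigma\mathbb P_\sigma(a_{t,j}\ne\sigma_j)\ge\frac12-\frac12\operatorname*{avg}_\sigma\sqrt{\tfrac12\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})}.\tag{6}
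$$

In a factorization $V_{ij}=\langle u_i,v_j\rangle$ we may assume $\|u_i\|_2=1$, by adding a coordinate on which every $v_j$ vanishes.

### A.1 Proof of Theorem 1

Let $V_{ij}=\langle u_i,v_j\rangle$ attain $\kappa_T(S)$, and let $\vartheta_j\ge0$ be its column sums. For independent standard Gaussian vectors $g_t,g_t'$, put

$$
\epsilon_{t,i}=\sqrt r\,\langle u_i,g_t\rangle+\sqrt{1-r}\,g'_{t,i}.
$$

This law has the stated variances and correlations.

Let $\delta=\sqrt{r/(4T)}$. For $\sigma\in\{\pm1\}^d$, define $X^\sigma_{ij}=\delta\sigma_jV_{ij}$. Its rows have $\ell_1$ norm at most $\delta\sqrt T\le1$, so $X^\sigma\in\mathbb M(S)$. Under $X^\sigma$,

$$
Y_{t,i}=\sqrt r\,\Big\langle u_i,\ g_t+\frac{\delta}{\sqrt r}\sum_k\sigma_ka_{t,k}v_k\Big\rangle+\sqrt{1-r}\,g'_{t,i}.
$$

Negating $\sigma_j$ shifts the Gaussian vector inside the inner product by a vector of length at most $2\delta/\sqrt r$. By data processing, the conditional divergence in each round is at most $2\delta^2/r=1/(2T)$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})\le1/2$, so the right side of (6) is at least $1/4$. Hence

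$$
\operatorname*{avg}_\sigma\mathbb E_\sigma[\mathsf{regret}_{X^\sigma}(\pi)]
=\sum_j2\delta\vartheta_j\sum_t\operatorname*{avg}_\sigma\mathbb P_\sigma(a_{t,j}\ne\sigma_j)
\ge\frac{\delta T}2\kappa_T(S)=\frac{\sqrt{rT}}4\kappa_T(S).\qquad∎
$$

### A.2 Proof of Theorem 2

Write $\lambda=\gamma_2^*(W)$ and $\mu_j=W_{\cdot j}^\top X^*_{\cdot j}$. By Assumption 1,

$$
\|\theta-\mu\|_1\le\sum_i\sum_{j\in S_i}|1-W_{ij}||X^*_{ij}|\le\operatorname{bias}(W).
$$

Therefore

$$
\mathsf{regret}_{X^*}(\pi)\le2T\operatorname{bias}(W)+\sum_jQ_j,\qquad Q_j=\sum_t\big(|\mu_j|-\mu_ja_{t,j}\big).\tag{7}
$$

The summands of $Q_j$ are nonnegative. If $T$ is odd, we may thus bound $Q_j$ after completing the last pair with a fictitious round. Let $N=\lceil T/2\rceil$.

The increment of the score in pair $n$ is

$$
\zeta_{n,j}=R_{n,j}W_{\cdot j}^\top\big(X^*R_n+\tfrac12(\epsilon_{2n-1}-\epsilon_{2n})\big).
$$

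Condition on the earlier pairs and suppose that $j\in U_{n-1}$. The signs are independent of one another and of the noise. So $\zeta_{n,j}$ has mean $\mu_j$ and second moment at most

$$
\nu_j=\sum_k(W_{\cdot j}^\top X^*_{\cdot k})^2+\tfrac12W_{\cdot j}^\top\Sigma W_{\cdot j}.
$$

Applying (4) to each column of $X^*$ and each column of $\Sigma^{1/2}$ gives

$$
\sum_j\frac{\nu_j}{q_j}\le\sum_ip_i\big(\|X^*_{i\cdot}\|_2^2+\tfrac12\Sigma_{ii}\big)\le\tfrac32\lambda.\tag{8}
$$

The next lemma, proved in Appendix B.2, handles a single column.

**Lemma 2.** *Let $M_n=\sum_{m\le n}\zeta_m$ be an adapted process, let $b>0$, and let $\tau=N\wedge\min\{n:|M_n|\ge b\}$. Suppose that on $\{\tau\ge n\}$ the increment $\zeta_n$ has conditional mean $\mu>0$ and conditional second moment at most $\nu$. Then*

$$
\mu\,\mathbb E\tau\le b+\sqrt{N\nu},\qquad\mu\,\mathbb P(M_\tau\le-b)\le\nu/b.
$$

If $\mu_j=0$, then $Q_j=0$. This covers all columns with $q_j=0$. Otherwise, assume by symmetry that $\mu_j>0$.

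Each pair played before $j$ is settled contributes $2\mu_j$ to $Q_j$. Later rounds contribute nothing if the settled sign is positive, and at most $2\mu_jT$ in total if it is negative. Lemma 2 with $b=q_j\sqrt T$ and $N\le T$ yields

$$
\mathbb EQ_j\le2\sqrt T\big(q_j+\sqrt{\nu_j}+\nu_j/q_j\big).
$$

By (8) and Cauchy–Schwarz, $\sum_j\sqrt{\nu_j}\le\sqrt{3/2}\,\lambda$. Hence $\sum_j\mathbb EQ_j\le(5+\sqrt6)\lambda\sqrt T\le8\lambda\sqrt T$. By (7) and (3), the expected regret is at most

$$
8\sqrt T\big(\lambda+\sqrt T\operatorname{bias}(W)\big)=8\kappa_T(S)\sqrt T.
$$

The lower bound on $\mathsf R_T(S)$ is Theorem 1 with $r=1$. ∎

### A.3 Proof of Theorem 3

Write $\kappa=\kappa(S)$, and let $d'$ be the number of nonempty rows. It suffices to prove the bound on average over a random sequence $X_{1:T}$ drawn independently of the policy and the noise.

**The case $\kappa\le2d'$.** In each nonempty row, choose one entry of $S$. In round $t$, set all the chosen entries equal to a common uniform sign $\xi_t$, independent over time, and set the other entries to zero. Every policy has expected reward zero. The best fixed action earns $d'|\sum_t\xi_t|$. By Khintchine's inequality, its expectation is at least $d'\sqrt{T/3}\ge\kappa\sqrt T/4$.

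**Choosing the columns that carry the shocks.** Now let $\kappa>2d'$, and let $V_{ij}=\langle u_i,v_j\rangle$ attain $\kappa$. For $A\subseteq[d]$, put $I=\{i:S_i\cap A\ne\emptyset\}$ and $J=[d]\setminus A$.

If $A$ is uniformly random, an entry $(i,j)$ of $S$ lies in $I\times J$ with probability $\frac12(1-2^{1-s_i})$. This depends only on $i$ and is at least $1/4$ when $s_i\ge2$. The row sums of $V$ are nonnegative, and those with $s_i=1$ total at most $d'$. So some $A$ satisfies

$$
\sum_{j\in J}\vartheta_j\ge\frac{\kappa-d'}4\ge\frac\kappa8,\qquad\text{where }\vartheta_j=\sum_{i\in I}V_{ij}.
$$

Fix this $A$. After negating some of the $v_j$, which only increases the sum, we have $0\le\vartheta_j\le\bar\rho$ for $j\in J$. For each $i\in I$, choose $k(i)\in S_i\cap A$.

**The environments.** Let $\delta=1/\sqrt{8T}$ and $G_{t,i}=\langle u_i,g_t\rangle$, where the $g_t$ are i.i.d. standard Gaussian vectors. For $\sigma\in\{\pm1\}^J$, $i\in I$ and $j\in J$, set

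$$
(X_t)_{i,k(i)}=\tfrac14(1+\sin G_{t,i}),\qquad(X_t)_{ij}=\tfrac\delta4\sigma_jV_{ij}\cos G_{t,i}.
$$

All other entries are zero. Each row has $\ell_1$ norm at most $1/2+\delta s/4\le1$, so $X_t\in\mathbb M(S)$.

Let $N_i$ count the rounds with $a_{t,k(i)}=-1$. Compare the policy with the action that equals $+1$ on $A$ and $\sigma$ on $J$. The vector $g_t$ is independent of $a_t$, and $\mathbb E\sin G_{t,i}=0$ and $\mathbb E\cos G_{t,i}=e^{-1/2}$. Thus

$$
\mathbb E_\sigma[\mathsf{regret}]\ge\frac12\sum_{i\in I}\mathbb E_\sigma N_i+\frac\delta{2\sqrt e}\sum_{j\in J}\vartheta_j\sum_t\mathbb P_\sigma(a_{t,j}\ne\sigma_j).\tag{9}
$$

**Information in one round.** Fix $j\in J$ and an action $a$, and drop the index $t$. Rows outside $I$ are pure noise. Under $\sigma$, a row $i\in I$ has $Y_i=\frac14f_i(G_i,m_i)+\epsilon_i$, where

$$
f_i(x,m)=a_{k(i)}(1+\sin x)+m\cos x,\qquad m_i=\delta\sum_{l\in J}\sigma_lV_{il}a_l.
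$$

Under $\sigma^{(j)}$, the number $m_i$ becomes $m_i-h_i$, where $h_i=\langle u_i,w\rangle$ and $w=2\delta\sigma_ja_jv_j$. Note that $|h_i|\le2\delta S_{ij}$.

Compare the law of $(g,Y)$ under $\sigma$ with the law of $(g-w,Y)$ under $\sigma^{(j)}$. By data processing and the chain rule, the divergence between the two laws of $Y$ is at most

$$
\frac{\|w\|_2^2}2+\frac1{32}\sum_{i\in I}\mathbb E\big(f_i(G_i+h_i,m_i-h_i)-f_i(G_i,m_i)\big)^2.
$$

For $y$ between $0$ and $h_i$ we have $|m_i-y|\le\delta s$, because this holds at both endpoints. Therefore

$$
\Big|\frac{d}{dy}f_i(x+y,m_i-y)\Big|
=\big|(a_{k(i)}-1)\cos(x+y)-(m_i-y)\sin(x+y)\big|
\le2\cdot1\{a_{k(i)}=-1\}+\delta s.
$$

The divergence in this round is consequently at most

$$
2\delta^2+\frac{\delta^4s^2\bar\rho}4+\delta^2\sum_{i\in C_j\cap I}1\{a_{k(i)}=-1\}.
$$

**Combining the bounds.** Summing over rounds and using $T\ge s^2\bar\rho$ gives

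$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})\le\frac12+\frac1{8T}\sum_{i\in C_j\cap I}\mathbb E_\sigma N_i.
$$

Let $\bar N_i=\operatorname{avg}_\sigma\mathbb E_\sigma N_i$. By (6) and the inequality $\sqrt x\le\frac14+x$,

$$
\operatorname*{avg}_\sigma\mathbb P_\sigma(a_{t,j}\ne\sigma_j)\ge\frac14-\frac1{32T}\sum_{i\in C_j\cap I}\bar N_i.
$$

Substituting in (9), the average regret is at least

$$
\frac{\delta T}{8\sqrt e}\sum_{j\in J}\vartheta_j+\sum_{i\in I}\bar N_i\Big(\frac12-\frac\delta{64\sqrt e}\sum_{j\in S_i\cap J}\vartheta_j\Big).
$$

Each bracket is nonnegative because $\delta s\bar\rho\le1$. The first term is at least $\kappa\sqrt T/(64\sqrt{8e})\ge\kappa\sqrt T/300$. ∎

### A.4 Proof of Theorem 4

Write $\kappa=\kappa(S)$. By (2), there are at most $\kappa$ nonempty rows and at most $\kappa$ nonempty columns. The regret is thus always at most $2\kappa T$, so we may assume $\bar\rho\le T$.

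Below, sums over $j$ run over the nonempty columns. Then $\sum_j\tilde q_j\le2\kappa$, and (4) holds with $\tilde q$ in place of $q$. We use the following lemma, proved in Appendix B.3.

**Lemma 3.** *Let $0<\beta\le1$, $z\in\mathbb R$ and $x=\Phi'(z)$. Then $|x|<1$. If $a\in\{\pm1\}$, $|y|\le\beta/2$ and $h=ay/(1+ax)$, then*

$$
\Phi(z+h)\le\Phi(z)+xh+\frac{10y^2}{1+ax}.
$$

**One round.** Let $\theta_t=X_t^\top\mathbf 1$ and $\phi_{t,j}=\theta_{t,j}/(\tilde q_j\sqrt T)$, so that $|\phi_{t,j}|\le\bar\rho/\sqrt T$. Condition on the past, on $\epsilon_t$, and on $a_{t,k}$ for all $k\ne j$. Let $y^\pm$ be the values of $y_{t,j}$ when $a_{t,j}=\pm1$, and let $\bar y^\pm$ be their clipped versions. Since $W=1$ on $S$, we have $y^+-y^-=2\phi_{t,j}$. Define

$$
\bar\phi_{t,j}=\tfrac12(\bar y^+-\bar y^-),\qquad\omega_{t,j}=\max(|y^+|,|y^-|).
$$

The action $a_{t,j}=a$ has probability $(1+ax_{t,j})/2$. So the increment of $z_{t,j}$ has conditional mean $\bar\phi_{t,j}$. By Lemma 3, the increment of $\Phi(z_{t,j})$ has conditional mean at most $x_{t,j}\bar\phi_{t,j}+10\omega_{t,j}^2$.

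Clipping is monotone and 1-Lipschitz, so $\bar\phi_{t,j}$ lies between $0$ and $\phi_{t,j}$. It equals $\phi_{t,j}$ unless $\omega_{t,j}>\beta/2$. Hence

$$
|\phi_{t,j}-\bar\phi_{t,j}|\le\frac{4\bar\rho}{\beta^2\sqrt T}\,\omega_{t,j}^2.\tag{10}
$$

**One column.** We have $\Phi(z)\ge|z|-\beta\log(1+|z|)$, and the right side is convex because $\beta\le 1$. Also, $\mathbb Ez_{T+1,j}=\sum_t\mathbb E\bar\phi_{t,j}$ has absolute value at most $\bar\rho\sqrt T\le T^{3/2}$. Jensen's inequality gives

$$
\mathbb E\Phi(z_{T+1,j})\ge\Big|\sum_t\mathbb E\bar\phi_{t,j}\Big|-\frac32.
$$

Telescoping from $\Phi(0)=1$ bounds the left side above by $1+\sum_t\mathbb E[x_{t,j}\bar\phi_{t,j}+10\omega_{t,j}^2]$. Combining these two bounds with (10), we obtain, for either sign $a_j$,

$$
\sum_t\mathbb E\big[(a_j-x_{t,j})\phi_{t,j}\big]\le\frac52+\Big(10+\frac{8\bar\rho}{\beta^2\sqrt T}\Big)\sum_t\mathbb E\omega_{t,j}^2.\tag{11}
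$$

**All columns.** Since $\omega_{t,j}\le|y_{t,j}|+2|\phi_{t,j}|$, we have $\omega_{t,j}^2\le2y_{t,j}^2+8\phi_{t,j}^2$. By (4),

$$
\sum_j\tilde q_j\mathbb Ey_{t,j}^2\le\frac1T\sum_ip_i\mathbb EY_{t,i}^2\le\frac{2\kappa}T,\qquad
\sum_j\tilde q_j\phi_{t,j}^2\le\frac1T\sum_k\sum_j\frac{(W_{\cdot j}^\top(X_t)_{\cdot k})^2}{\tilde q_j}\le\frac\kappa T.
$$

Thus $\sum_{t,j}\tilde q_j\mathbb E\omega_{t,j}^2\le12\kappa$. Take $a$ to be the best fixed action, which is deterministic. Multiply (11) by $\tilde q_j\sqrt T$ and sum over $j$. The expected regret is at most

$$
5\kappa\sqrt T+120\kappa\sqrt T+96\kappa\bar\rho\log^2(eT).\qquad∎
$$

### A.5 Proof of Theorem 5

**Part (a).** We use the following lemma, proved in Appendix B.4.

**Lemma 4.** *Under the hypothesis of part (a), let $B$ vanish off $S$ and have all row and column $\ell_2$ norms at most one. Then some matrix $\tilde B$ agrees with $B$ on $S$ and satisfies $\|\tilde B\|\le\sqrt{1+c}$.*

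Discard empty rows and columns, and set

$$
p_i=\sqrt{s_i}+\sum_{j\in S_i}\rho_j^{-1/2},\qquad q_j=\sqrt{\rho_j}+\sum_{i\in C_j}s_i^{-1/2},\qquad B_{ij}=\frac{S_{ij}}{\sqrt{p_iq_j}}.
$$

Then $\sum_ip_i=\sum_jq_j=D(S)$. Moreover, $\|B_{i\cdot}\|_2^2\le p_i^{-1}\sum_{j\in S_i}\rho_j^{-1/2}\le1$, and likewise for columns.

Take $\tilde B$ from Lemma 4. If $u_i,v_j$ are feasible in (1), their inner products vanish off $S$. Hence

$$
\sum_{i,j}\langle u_i,v_j\rangle=\sum_{i,j}\tilde B_{ij}\langle\sqrt{p_i}\,u_i,\sqrt{q_j}\,v_j\rangle\le\|\tilde B\|\,D(S)\le\sqrt{1+c}\,D(S).
$$

**Part (b).** We use two known results about $\|Z\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^d}x^\top Zy$. The first is Grothendieck's inequality with Krivine's constant, which gives $\gamma_2^*(Z)\le1.8\|Z\|_{\infty\to1}$ (see Alon and Naor, 2006). The second is Corollary 2 of Gittens and Tropp (2009): if $Z$ has independent centered entries, then

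$$
\mathbb E\|Z\|_{\infty\to1}\le2\sum_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}.
$$

Set $W_{ii}=1$, and $W_{ij}=(S_{ij}-\alpha_{ij})/(1-\alpha_{ij})$ for $i\ne j$. Then $W=1$ on $S$, so $\kappa(S)\le\gamma_2^*(W)$. The diagonal part of $W$ has dual norm $d$.

The strictly upper and strictly lower triangular parts each have independent centered entries, with variances $\alpha_{ij}/(1-\alpha_{ij})$. Apply the two results to each part, and combine the bounds using $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. The resulting constant is $1.8\cdot2\sqrt2<6$. ∎

## B Proofs of supporting lemmas

### B.1 Proof of Lemma 1

Write $\langle W,V\rangle=\sum_{i,j}W_{ij}V_{ij}$. The infimum of $\langle W,V\rangle$ over all $W$ equal to one on $S$ is $\mathbf 1^\top V\mathbf 1$ if $V$ vanishes off $S$, and $-\infty$ otherwise. The unit ball of $\gamma_2$ is convex and compact, so the minimax theorem gives the first identity in (3).

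Similarly,

$$
\kappa_T(S)=\max_{\gamma_2(V)\le1,\ V'\in\sqrt T\,\mathbb M(S)}\ \inf_W\ \big\{\langle W,V\rangle+\langle\mathbf 1\mathbf 1^\top-W,V'\rangle\big\},
$$

because the infimum is $-\infty$ unless $V=V'$. Exchange the maximum and the infimum. The maximum over $V$ is then $\gamma_2^*(W)$, and the maximum over $V'$ is $\sqrt T\operatorname{bias}(W)$. In both identities the infimum is attained, since the objective is continuous and coercive.

For the last claim, let $H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. Passing to Gram matrices,

$$
\gamma_2^*(W)=\max\big\{\tfrac12\langle H,G\rangle:G\succeq0,\ G_{kk}\le1\text{ for all }k\big\}.
$$

This program is bounded and strictly feasible. By semidefinite duality, its value is the minimum of $\frac12(\sum_ip_i+\sum_jq_j)$ over nonnegative $p,q$ satisfying

$$
2y^\top Wz\le\sum_ip_iy_i^2+\sum_jq_jz_j^2\qquad\text{for all }y,z.
$$

The constraint is preserved by $(p,q)\mapsto(tp,q/t)$ for $t>0$, so the two sums are equal at a minimizer. It forces $W_{\cdot j}=0$ when $q_j=0$. Taking $z_j=W_{\cdot j}^\top y/q_j$ gives (4). ∎

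### B.2 Proof of Lemma 2

The process $Z_n=M_{n\wedge\tau}-\mu(n\wedge\tau)$ is a martingale whose increments have conditional variance at most $\nu$. Since $|M_{\tau-1}|<b$,

$$
\mu\,\mathbb E\tau=\mathbb EM_\tau\le b+\mathbb E|\zeta_\tau|\le b+\Big(\mathbb E\sum_{n\le\tau}\zeta_n^2\Big)^{1/2}\le b+\sqrt{N\nu}.
$$

For the second bound we use the argument behind the Hájek–Rényi inequality (Chow, 1960). The process

$$
L_n=\frac{Z_n^2}{(b+\mu n)^2}+\sum_{m>n}\frac\nu{(b+\mu m)^2}
$$

is a nonnegative supermartingale, and $L_0\le\nu\int_0^\infty(b+\mu x)^{-2}dx=\nu/(\mu b)$. If $M_\tau\le-b$, then $|Z_\tau|\ge b+\mu\tau$, so $L_\tau\ge1$. Optional stopping gives $\mathbb P(M_\tau\le-b)\le\mathbb EL_\tau\le\nu/(\mu b)$. ∎

### B.3 Proof of Lemma 3

Let $w=\sqrt{1+z^2}\ge1$. Direct differentiation gives

$$
x=\frac zw\Big(1-\frac\beta w\Big),\qquad\Phi''(z)=\frac1{w^3}+\frac{\beta(z^2-1)}{w^4}\le\frac1{w^3}+\frac\beta{w^2}.
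$$

Both $|z|/w$ and $1-\beta/w$ lie in $[0,1]$, so

$$
1-|x|\ge\max\Big\{\frac\beta w,\ 1-\frac{|z|}w\Big\}\ge\max\Big\{\frac\beta w,\ \frac1{2w^2}\Big\}.
$$

In particular, $|x|<1$ and $|h|\le w/2$. The map $z\mapsto\sqrt{1+z^2}$ is 1-Lipschitz, so it stays at least $w/2$ between $z$ and $z+h$. On that segment,

$$
\Phi''\le\frac8{w^3}+\frac{4\beta}{w^2}\le20(1-|x|)\le20(1+ax).
$$

Taylor's theorem now gives the claim. ∎

### B.4 Proof of Lemma 4

We use the truncation and iteration method of Haagerup and Musat (2007). Two distinct rows of $B$ overlap in at most $c$ positions. By Cauchy–Schwarz,

$$
\big((BB^\top)^2\big)_{ii}=\sum_{i'}\langle B_{i\cdot},B_{i'\cdot}\rangle^2\le1+c\sum_jB_{ij}^2\sum_{i'\ne i}B_{i'j}^2\le1+c.
$$

Let $t=\sqrt{1+c}/2$. Obtain $B'$ from $B$ by replacing each singular value $x$ with $\min(x,t)$, and put $R=B-B'$. Since $(x-t)_+\le x^2/(4t)$,

$$
RR^\top\preceq\frac{(BB^\top)^2}{16t^2}.
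$$

Every row of $R$ therefore has norm at most $1/2$. The same argument applies to columns.

Now set the entries of $R$ off $S$ to zero. Twice the resulting matrix satisfies the hypothesis of the lemma, so we can repeat the construction on it and rescale. Continuing in this way produces matrices of spectral norm at most $t,t/2,t/4,\dots$, while the remainder on $S$ tends to zero. Their sum $\tilde B$ agrees with $B$ on $S$ and satisfies $\|\tilde B\|\le2t=\sqrt{1+c}$. ∎
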